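\documentclass[letterpaper,11pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont,booktabs}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\NN}{NN}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The Optimal Cost of Curriculum Learning for Parities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cornacchia and Mossel proved that a two-layer network learns $k$-parities on $d$ bits at polynomial cost if stochastic gradient descent (SGD) sees biased inputs first and uniform inputs afterwards. Their bounds on the cost, measured as network size times number of processed samples, are $\tilde O(d^{19})$ and $\tilde O(d^3k^8)$. We show that the optimal cost is $\tilde\Theta(d^2\sqrt k)$ for every $1\le k\le d/2$. For the upper bound, layer-wise online SGD on the square loss learns any parity from $\tilde O(d)$ samples with $O(\sqrt k)$ ReLU units. It needs no projection or regularization, and only an upper bound on $k$. The lower bound holds for every initialization, loss, learning rate schedule and target-independent curriculum. We also show that rounding the weights once reduces the number of samples to $O(k\log d)$, even with label noise.
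\end{abstract}

\section{Introduction}
A learner that meets easy examples before hard ones can succeed on a task that would otherwise defeat it. In machine learning this idea is known as \textit{curriculum learning (CL)}~\cite{BLCW09}. Parities are among the few targets for which its benefit to neural networks has been proved.

The parity over $S\subseteq[d]$ is $\chi_S(x):=\prod_{j\in S}x_j$, for $x\in\{\pm1\}^d$, and it is a $k$-parity if $|S|=k$. Distinct parities are orthogonal under the uniform distribution. As a consequence, gradient methods with limited precision pay $\binom dk^{\Omega(1)}$ to learn them~\cite{Kea98,AS20}. Bias removes the obstacle. If $x\sim\Rad(p)^{\otimes d}$\footnote{$\Rad(p)$ gives mass $p$ to $+1$ and mass $1-p$ to $-1$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide logarithmic factors, and never a polynomial dependence on $k$.} and $\mu=2p-1$, then
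\[
\mathrm{cov}(\chi_S(x),x_j)=\mu^{k-1}(1-\mu^2)\,\ind(j\in S).
\]
Cornacchia and Mossel~\cite{CM23} built a curriculum on this fact. One large gradient step on biased inputs locates $S$, and training on uniform inputs then fits the parity. Their main theorem says that the total cost is $d^{O(1)}$. The first batch alone has $\tilde\Theta(d^{10})$ samples with the hinge loss, and $\tilde\Theta(d^2k^3)$ samples with a loss that they introduce, the covariance loss.

We ask what the true cost of learning parities with a curriculum is, and we determine it up to logarithmic factors.

The main task is to bring the number of samples down to $\tilde O(d)$ for all $k$. A rough calculation shows the difficulty. For the covariance above to be useful, the flip probability $q=1-p$ should be at most of order $1/k$. A batch of size $B$ then measures a signal of order $q$ with an error of order $\sqrt{q/B}$ in each coordinate. On a uniform input the $d$ errors accumulate, so a single step calls for $B\gtrsim d/q\gtrsim dk$. Many small steps meet the same figure, since the second moment matrix of the inputs has one eigenvalue of order $d$ and all the others of order $q$.

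We get past this in two ways. First, we use the ReLU as a filter. A parity is affine on the inputs that have at most one negative bit in $S$, and we steer the neurons towards a state in which they are inactive on all other inputs. In that state every sample has zero gradient. The sampling noise therefore shrinks together with the error, and convergence is geometric. Second, we handle the large eigenvalue by alternating one very long step with $O(\log d)$ short ones. A long step moves the pre-activations by a polynomially large amount, and a move in the wrong direction would switch the neurons off for good. Our schedule keeps the error along the top eigenvector dominant and of known sign, so that the move is always in the safe direction.

\paragraph{Contributions.}
\begin{enumerate}
\item We prove that online SGD with a two-step curriculum learns every $k$-parity, $k\le d$, from $\tilde O(d)$ samples with $O(\sqrt k)$ hidden units (Theorem~\ref{thm:main}).
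\item We prove that the resulting cost $\tilde O(d^2\sqrt k)$ is optimal for all $k\le d/2$, whatever the initialization, loss and curriculum. With zero or Gaussian initialization, $\Omega(d/\log d)$ samples are necessary at any width (Theorem~\ref{thm:lower} and Corollary~\ref{cor:cost}).
\item We show that one rounding of the weights escapes this lower bound. It gives $O(k\log d)$ samples and tolerates label noise (Theorem~\ref{thm:round}).
\end{enumerate}

\subsection{Related Work}
\textbf{Learning parities on non-uniform inputs.}
That non-uniform inputs help gradient methods on parities was shown in~\cite{DM20,MKAS21}. Table~\ref{tab} lists the results closest to ours. For bounded $k$, Abbe, Cornacchia and Lotfi~\cite{ACL23} obtain $\tilde O(d)$ steps with projected SGD on the covariance loss. Nearly linear bounds for bounded $k$ are also known for juntas, under randomly biased inputs~\cite{CMM25} and under random walks~\cite{CMM26}. For arbitrary known $k$, Medvedev et al.~\cite{MAC26} learn noisy parities from $\tilde O(d^9)$ samples with $\ell_1$-regularized layer-wise SGD. These works have features that we do not pursue: \cite{ACL23} uses bounded learning rates and a single dataset, and \cite{MAC26} uses a single training distribution and allows any test distribution. We know of no earlier nearly linear bound that is uniform in $k$.

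\begin{table}[t]
\centering\small
\begin{tabular}{llllll}
\toprule
& degree & operation on first layer & width & samples & cost\\
\midrule
\cite{CM23}, hinge & $k\le d/2$; $k,d$ even & none & $d^2$ & $d^{10}$ (per batch) & $d^{19}$\\
\cite{CM23}, covariance & $k$ even & none & $k$ & $d^2k^3$ (per batch) & $d^3k^8$\\
\cite{ACL23} & $k=O(1)$ & projection & $1$ & $d$ & $d^2$\\
\cite{MAC26} & any $k$ & $\ell_1$ penalty & $d$ & $d^9$ & $\ge d^{11}$\\
\midrule
Theorem~\ref{thm:main} & any $k$ & none & $\sqrt k$ & $d$ & $d^2\sqrt k$\\
Corollary~\ref{cor:cost} (lower bound) & $k\le d/2$ & none & & & $d^2\sqrt k$\\
Theorem~\ref{thm:round} & any $k$ & rounding & $\sqrt k$ & $k$ & $dk^{3/2}$\\
\bottomrule
\end{tabular}
\caption{Guarantees at constant accuracy, up to logarithmic factors. The third column lists what is applied to the first-layer weights in addition to gradient steps on the loss.}
\label{tab}
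\end{table}

\textbf{Learning rate schedules and layer-wise training.}
Alternating one unstable step with several stable ones is known to be fast when the Hessian spectrum has two clusters. We take this idea from Oymak~\cite{Oym21}; see also~\cite{GSD22}. What we add is control of the activation pattern and of the sampling noise through the unstable steps. Resetting biases between two phases is common~\cite{DLS22,CMM26}. Our second phase uses the paired initialization and lazy scaling of~\cite{COB19}, together with a classical potential argument for least squares~\cite{CLW96}.

\textbf{Lower bounds.}
Rotation invariance is a known obstacle to learning sparse targets~\cite{Ng04,WKA21,AB22}, and counting sign patterns is a standard way to bound dimension~\cite{BES02,KMS20}. We combine these ideas with an entropy inequality. This covers all target-independent training distributions on the cube and, for two-layer networks, all initializations.

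\section{Definitions and Main Results}
Throughout, $d\ge2$, $\one$ is the all-ones vector and $\one_S$ is the indicator vector of $S$. We consider networks with $N\ge1$ hidden units,
\begin{align}\label{eq:net}
\NN(x;\theta)=a_0+\sum_{i=1}^N a_i\ReLU(\ip{w_i}{x}+b_i),
\end{align}
with the conventions $\ReLU'(0)=0$ and $\sgn(0)=-1$. We train on the square loss $\ell=\frac12(\NN(x;\theta)-y)^2$. Step $t$ draws a fresh i.i.d.\ batch, whose empirical average we write $\hE$, and sets
\begin{align}\label{eq:sgd}
w_i\leftarrow w_i-\gamma_t\,\hE[\nabla_{w_i}\ell],\qquad b_i\leftarrow b_i-\psi_t\,\hE[\nabla_{b_i}\ell].
\end{align}

\begin{definition}[Layer-wise SGD with a 2-CL strategy]\label{def:alg}
The first phase runs~\eqref{eq:sgd} for $T_1$ steps on batches of size $B_1$ from $\Rad(p_1)^{\otimes d}$. Then $(a,b)$ is reset to a value fixed in advance. The second phase runs~\eqref{eq:sgd} with $\gamma_t=0$ for $T_2$ steps on batches of size $B_2$ from $\Rad(1/2)^{\otimes d}$. The output $\bar\theta$ is the average of the $T_2$ parameter vectors at which the second phase evaluates gradients.
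\end{definition}

\begin{definition}[Generalization error and cost]\label{def:cost}
For a target $f$ and uniform $x$, the square error of $\theta$ is $\E_x(\NN(x;\theta)-f(x))^2$ and its classification error is $\pr_x(\sgn\NN(x;\theta)\ne f(x))$. As in~\cite{CM23}, the cost of training is $(d+1)N$ times the sum of the batch sizes over all steps.
\end{definition}
For a $\pm1$-valued target, square error $\epsilon$ implies classification error at most $\epsilon$ and hinge loss at most $\sqrt\epsilon$. We now state our results informally. The formal statements are in Sections~\ref{sec:pos} and~\ref{sec:neg}.

\begin{theorem}[Main positive result, informal]
With a 2-CL strategy, SGD on a two-layer ReLU network of width $\tilde O(\sqrt k)$ learns every parity of degree at most $k$ to error $\epsilon$ from $\tilde O(d+k/\epsilon)$ samples, each used once.
\end{theorem}

\begin{theorem}[Main negative result, informal]
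For $k\le d/2$, every way of training a two-layer ReLU network by SGD with a target-independent curriculum has cost $\tilde\Omega(d^2\sqrt k)$ if it learns the class of $k$-parities.
\end{theorem}

\section{Learning Parities}\label{sec:pos}
All implied constants below are absolute.

\begin{theorem}[Square Loss]\label{thm:main}
Let $1\le K\le d$ and $\epsilon,\delta\in(0,1/2)$. There are an initialization, a reset value, a learning rate schedule and a bias $p_1=1-\Theta(1/(d\log d))$, depending only on $d,K,\epsilon,\delta$, with
\begin{align*}
N&=O\Big(\sqrt{K\log\tfrac1{\epsilon\delta}}\Big), & T_1&=O(\log^2d),\\
B_1&=O\big(d\log d\,\log\tfrac d\delta\big), & T_2&=O\Big(\frac K\epsilon\log\tfrac1{\epsilon\delta}\,\log\tfrac1\delta\Big),
\end{align*}
such that the following holds for every $B_2\ge1$ and every $S\subseteq[d]$ with $|S|\le K$. With probability at least $1-\delta$, layer-wise SGD on samples labeled by $\chi_S$ outputs a network with square error at most $\epsilon$.
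\end{theorem}

For $B_2=1$ and constant $\epsilon,\delta$, this is $O(d\log^4d)$ samples and cost $O(d^2\sqrt K\log^4d)$. Taking $K=d$, one algorithm learns all $2^d$ parities at cost $\tilde O(d^{5/2})$ without knowing the degree.

\begin{remark}
Like~\cite{CM23}, we choose the initialization and the schedule, allow large learning rates, and modify $(a,b)$ between the phases. They shift $a$ and shift or rescale $b$, whereas we overwrite both. Our setting also differs in the following respects. We use the square loss, which is the loss of their experiments, and an untrained output bias $a_0$. Our second phase trains $b$ rather than $a$. We bound the averaged iterate, where their proof bounds the best one. Finally, the optimal cost uses $B_2\ne B_1$. With one batch size throughout, Theorem~\ref{thm:main} gives cost $\tilde O(d^2K^{3/2})$.
\end{remark}

\begin{remark}\label{rem:link}
The parity structure is not built into the network. The proof applies to every target $f(x)=F(m(x))$, where $m(x):=|\{j\in S:x_j=-1\}|$ and $F$ is an unknown function with $|F|\le1$, $F(0)=1$ and $F(1)=-1$.
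\end{remark}

Our second result concerns sparse parities. It is much simpler: it implements the correlation test described in~\cite{CM23} by a gradient step, and then reuses our second phase.

\begin{theorem}[Rounded Weights]\label{thm:round}
Let $1\le K\le d$, $\epsilon\in(0,1/2)$ and $\nu\in(0,1]$, and let each label be flipped independently with probability $(1-\nu)/2$. Modify Definition~\ref{def:alg} as follows: fit $a_0$ to the first batch, and round the weights $w_{ij}$ to the nearest integer after the first phase. There are parameters depending only on $d,K,\epsilon,\nu$, with $p_1=1-\frac1{8K}$, $T_1=1$ and $N=O(\sqrt{K\log(1/\epsilon)})$, such that
\[
O\Big(\frac K{\nu^2}\Big(\log\frac d\epsilon+\frac1{\epsilon^2}\log\frac1\epsilon\Big)\Big)
\]
samples give expected classification error at most $\epsilon$ with respect to $\chi_S$, for every $|S|\le K$.
\end{theorem}

The proofs are in Appendices~\ref{app:main} and~\ref{app:round}.

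\section{Limits of Curriculum Learning}\label{sec:neg}
Let $W$ be the matrix with rows $w_i$, and let $X\in\{\pm1\}^{n\times d}$ have the training inputs as rows. A loss that is computed from the outputs of the network on these inputs depends on $W$ only through $WX^\top$. Its gradient in $W$ therefore has the form $CX$. This is all that our lower bounds use.

\begin{definition}[Gradient learner]\label{def:gl}
A gradient learner with $n$ samples draws $X$, an initialization $\theta^0$ and a random seed from a joint law that does not depend on the target, and receives the labels of $X$. Its iterates satisfy $W^t=c^tW^0+C^tX$. The scalar $c^t$, the matrix $C^t$ and the parameters $(a^t,b^t)$ are arbitrary measurable functions of $X$, the labels, the seed and $(W^sX^\top,a^s,b^s)_{s<t}$. It outputs its last iterate.
\end{definition}

This includes SGD with any loss, learning rates and batch sizes, as well as momentum, weight decay, averaging, reuse of samples and resets of $(a,b)$. It includes all the $r$-step and continuous curricula of~\cite{CM23}, and the algorithm of Theorem~\ref{thm:main}. It excludes rounding, and inputs chosen in response to earlier labels.

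We say that a learner \emph{has error $\epsilon$ on $k$-parities} if its expected classification error is at most $\epsilon$ when $S$ is a uniformly random $k$-subset of $[d]$.

\begin{theorem}\label{thm:lower}
Let $1\le k\le d-1$ and $\epsilon\le1/2$. Suppose that a gradient learner with $n$ samples and width $N$ has error $\epsilon$ on $k$-parities.
\begin{enumerate}
\item[i)] For any initialization, $(n+N)\ln(d^2N)\ge\frac12(1-2\epsilon)^2(d-1)$.
\item[ii)] Suppose that $W^0$ is independent of all other randomness and that $W^0U$ has the law of $W^0$ for every orthogonal $U$. Then $n\ln(d+1)\ge\frac12(1-2\epsilon)^2(d-1)$.
\end{enumerate}
\end{theorem}

Part ii) covers i.i.d.\ centered Gaussian weights and also $W^0=0$, which is used both here and in~\cite{CM23}. For such initializations, the sample size of Theorem~\ref{thm:main} is thus optimal up to logarithms for each $1\le k\le d-1$. To bound the cost we add two facts that follow from standard arguments, namely average sensitivity and Fano's inequality.

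\begin{lemma}\label{lem:standard}
Let $k\ge1$. Suppose that an algorithm receives $n$ target-independent inputs with labels flipped independently with probability $(1-\nu)/2$, outputs a network~\eqref{eq:net} of width $N$, and has error $\epsilon$ on $k$-parities. Then
\[
N\ge\tfrac13(1-4\epsilon)\sqrt k\qquad\text{and}\qquad n\nu^2\ge(1-4\epsilon)\log_2\tbinom dk-1.
\]
\end{lemma}

\begin{corollary}\label{cor:cost}
Let $d\ge4$ and $1\le k\le d/2$. The least cost of a gradient learner on a network~\eqref{eq:net} that has error $1/10$ on $k$-parities lies between
\[
\Omega\big(d^2\sqrt k/\log d\big)\qquad\text{and}\qquad O\big(d^2\sqrt k\,\log^4d\big).
\]
\end{corollary}

The proofs are in Appendices~\ref{app:lower} and~\ref{app:cor}. Lemma~\ref{lem:standard} also shows that, for fixed $\epsilon<1/4$ and $k\le d^{1-\Omega(1)}$, Theorem~\ref{thm:round} is optimal up to constant factors in both width and sample size.

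\begin{remark}
The Ramp activation of~\cite{CM23} equals $\ReLU(t)-\ReLU(t-1)$, so the lower bounds hold for it with $2N$ in place of $N$. Corollary~\ref{cor:cost} concerns the cost of Definition~\ref{def:cost}, which charges for every weight on every sample. It is not a bound on the running time of implementations that exploit repeated weights or sparse inputs.
\end{remark}

\section{Conclusion and Future Work}
The cost of learning $k$-parities by SGD with a curriculum on a two-layer ReLU network is $\tilde\Theta(d^2\sqrt k)$ for $k\le d/2$. A factor $\log^5d$ separates our upper and lower bounds, and we have not optimized constants. We do not know whether the optimal cost can be reached by training all layers jointly without a reset, or with a constant learning rate. We also do not know whether $\tilde O(d)$ samples suffice for online SGD without rounding when the labels are noisy and $k$ is large. Our first phase relies on gradients that vanish on every sample at the solution, and label noise destroys this property.

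\begin{thebibliography}{BLCW09}\small
\bibitem[AB22]{AB22} E. Abbe and E. Boix-Adser\`a. On the non-universality of deep learning: quantifying the cost of symmetry. NeurIPS, 2022.
\bibitem[ACL23]{ACL23} E. Abbe, E. Cornacchia and A. Lotfi. Provable advantage of curriculum learning on parity targets with mixed inputs. NeurIPS, 2023.
\bibitem[AS20]{AS20} E. Abbe and C. Sandon. On the universality of deep learning. NeurIPS, 2020.
\bibitem[BES02]{BES02} S. Ben-David, N. Eiron and H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. JMLR, 2002.
\bibitem[BLCW09]{BLCW09} Y. Bengio, J. Louradour, R. Collobert and J. Weston. Curriculum learning. ICML, 2009.
\bibitem[CLW96]{CLW96} N. Cesa-Bianchi, P. Long and M. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. IEEE Trans. Neural Networks, 1996.
\bibitem[CM23]{CM23} E. Cornacchia and E. Mossel. A mathematical model for curriculum learning for parities. ICML, 2023. arXiv:2301.13833.
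\bibitem[CMM25]{CMM25} E. Cornacchia, D. Mikulincer and E. Mossel. Low-dimensional functions are efficiently learnable under randomly biased distributions. arXiv:2502.06443, 2025.
\bibitem[CMM26]{CMM26} E. Cornacchia, D. Mikulincer and E. Mossel. The benefits of temporal correlations: SGD learns $k$-juntas from random walks efficiently. arXiv:2605.10237, 2026.
\bibitem[COB19]{COB19} L. Chizat, E. Oyallon and F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.
\bibitem[DLS22]{DLS22} A. Damian, J. Lee and M. Soltanolkotabi. Neural networks can learn representations with gradient descent. COLT, 2022.
\bibitem[DM20]{DM20} A. Daniely and E. Malach. Learning parities with neural networks. NeurIPS, 2020.
\bibitem[GSD+22]{GSD22} B. Goujaud, D. Scieur, A. Dieuleveut, A. Taylor and F. Pedregosa. Super-acceleration with cyclical step-sizes. AISTATS, 2022.
\bibitem[Kea98]{Kea98} M. Kearns. Efficient noise-tolerant learning from statistical queries. J. ACM, 1998.
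\bibitem[KMS20]{KMS20} P. Kamath, O. Montasser and N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. COLT, 2020.
\bibitem[MAC+26]{MAC26} M. Medvedev, I. Attias, E. Cornacchia, T. Misiakiewicz, G. Vardi and N. Srebro. Positive distribution shift as a framework for understanding tractable learning. arXiv:2602.08907, 2026.
\bibitem[MKAS21]{MKAS21} E. Malach, P. Kamath, E. Abbe and N. Srebro. Quantifying the benefit of using differentiable learning over tangent kernels. ICML, 2021.
\bibitem[Ng04]{Ng04} A. Ng. Feature selection, $L_1$ vs.\ $L_2$ regularization, and rotational invariance. ICML, 2004.
\bibitem[Oym21]{Oym21} S. Oymak. Provable super-convergence with a large cyclical learning rate. IEEE Signal Processing Letters, 2021.
\bibitem[WKA21]{WKA21} M. Warmuth, W. Kot{\l}owski and E. Amid. A case where a spindly two-layer linear network whips any neural network with a fully connected input layer. arXiv:2010.08625; ALT, 2021.
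\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Proof Setup}
We prove the theorem for any target $f=F(m(x))$ as in Remark~\ref{rem:link}. Parities correspond to $F(m)=(-1)^m$. We show that the first phase brings every $w_i$ within $\ell_1$-distance $1/4$ of $\one_S$. We then show that the second phase is exactly SGD on a linear least squares problem, and bound its error.

\paragraph{Parameters of the first phase.}
Let $\alpha=10^{-3}$, and let $L$ be the least positive integer with $2^L\ge Ld^2/\alpha^2$. Then $27\le L=O(\log d)$. Set
\[
q=\frac{\alpha}{Ld},\qquad p_1=1-q,\qquad\mu=1-2q,\qquad\Lambda=4q2^L\ge\frac{4d}\alpha.
\]
Initialize $a_0=-2$, and $a_i=1/N$, $w_i=0$, $b_i=5/2$ for $i\in[N]$. The learning rates are $\gamma_t=N\eta_t/\Lambda$ and $\psi_t=(\Lambda-\mu d)\gamma_t$, where $\eta_t$ runs $J=\lceil\log_3d\rceil$ times through the cycle
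\begin{align}\label{eq:cycle}
2^L,\quad\underbrace{\tfrac12,\ \dots,\ \tfrac12}_{L+2\text{ times}},\quad2.
\end{align}
Thus $T_1=J(L+4)$. The batch size is $B_1=\lceil3\ln(6dT_1/\delta)/(\alpha^2q)\rceil$.

\paragraph{Parameters of the second phase.}
Let $H=\ln(8/\delta)\ge2$, and set
\[
R=\Big\lceil\sqrt{2K\ln\tfrac{800H}{\epsilon\delta}}\Big\rceil,\qquad M=2R+1,\qquad T_2=\Big\lceil\frac{24M^2H}\epsilon\Big\rceil,\qquad\lambda=\frac1M.
\]
We take $N=2M$ and index the hidden units by $(l,\pm)$, with $l\in\{-R,\dots,R\}$. With $A=8T_2$, the reset value and the learning rate are
\begin{align}\label{eq:reset}
a_0=0,\qquad a_{l,\pm}=\pm A,\qquad b_{l,\pm}=\tfrac12-l,\qquad\psi_t=\frac\lambda{2A^2}.
\end{align}
These choices satisfy the size bounds in the theorem.

\subsection{First Step: Recovering the Support}
The hidden units start equal and receive equal updates, so they share a value $(w,b)$ throughout the first phase. Let $h(x)=\ip wx+b$ and $g(x)=(h(x)-2-f(x))\ind(h(x)>0)$. A step with $\eta_t=\eta$ reads
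\begin{align}\label{eq:one}
w'=w-\frac\eta\Lambda\hE[g\,x],\qquad b'=b-\eta\Big(1-\frac{\mu d}\Lambda\Big)\hE[g].
\end{align}
Write $z=(\one-x)/2\in\{0,1\}^d$ and $|z|=\sum_jz_j$. We describe the state by
\[
\Delta=w-\one_S,\qquad\beta=h(\one)-3,\qquad v=\Delta-\frac{\mu\beta}\Lambda\one.
\]
The scalar $\beta$ is the fast variable and the vector $v$ is the slow one. In these terms,
\[
h(x)=3-2m(x)+D(x),\qquad\text{where }D(x):=\beta-2\ip\Delta z.
\]
We call a state \emph{regular} if $\|v\|_\infty\le3|\beta|$ and $D(x)>-1$ whenever $|z|\le1$. A regular state has $\|\Delta\|_\infty\le4|\beta|$. The initial state has $\beta=-1/2$ and $\Delta=-\one_S$, and it is regular.

The first lemma expresses the filtering effect of the ReLU.

\begin{lemma}\label{lem:filter}
In every state, $|g(x)|\le3|D(x)|$ for all $x$. In a regular state, $g(x)=D(x)$ whenever $|z|\le1$.
\end{lemma}
\begin{proof}
If $h\le0$, then $g=0$. If $h>0$ and $m\le1$, then $f=1-2m$, so $g=D$. If $h>0$ and $m\ge2$, then $D\ge h+1$, so $|g|\le h+3\le3D$. Finally, in a regular state, $|z|\le1$ implies $m\le1$ and $h\ge1+D>0$.
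\end{proof}

We call a batch \emph{typical} if, for all $j\in[d]$,
\begin{align}\label{eq:typ}
|\hE[z_j]-q|\le\alpha q\qquad\text{and}\qquad\hE\big[z_j(|z|-1)\big]\le\alpha q.
\end{align}

\begin{lemma}\label{lem:typ}
With probability at least $1-\delta/2$, all $T_1$ batches are typical.
\end{lemma}
\begin{proof}
For a binomial variable $Y$, the Chernoff bounds give $\pr(|Y-\E Y|>\alpha\E Y)\le2e^{-\alpha^2\E Y/3}$, and $\pr(Y\ge s)\le2^{-s}$ for $s\ge6\E Y$. Fix a batch and $j$. The first condition fails with probability at most $2e^{-\alpha^2qB_1/3}$. Condition on $j$-th coordinates for which it holds. Then $B_1\hE[z_j(|z|-1)]$ is binomial with mean at most $2qB_1\cdot qd\le\alpha qB_1/6$. So the second condition fails with probability at most $2^{-\alpha qB_1}\le e^{-\alpha^2qB_1/3}$. A union bound gives a total of $3dT_1e^{-\alpha^2qB_1/3}\le\delta/2$.
\end{proof}

The rest of the analysis of the first phase is deterministic.

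\begin{lemma}[One step]\label{lem:step}
A step of size $\eta>0$ from a regular state on a typical batch satisfies
\[
|\beta'-(1-\eta)\beta|\le\frac{28\alpha}L\,\eta|\beta|,\qquad\big\|v'-(1-\eta2^{-L})v\big\|_\infty\le37\alpha\,\eta2^{-L}|\beta|.
\]
\end{lemma}
\begin{proof}
Let $\rho=g-\beta$ and $\Gamma=\hE[g\,(x-\mu\one)]$. Substituting $\hE[g\,x]=\mu\hE[g]\one+\Gamma$ in~\eqref{eq:one} gives
\begin{align}\label{eq:exact}
\beta'=(1-\eta)\beta-\eta\Big(\hE[\rho]+\frac{\ip\one\Gamma}\Lambda\Big),\qquad v'=v-\frac\eta\Lambda\Big(\Gamma-\frac{\mu\ip\one\Gamma}\Lambda\one\Big).
\end{align}
By Lemma~\ref{lem:filter}, $\rho=-2\ip\Delta z$ if $|z|\le1$. For every $x$, the same lemma gives $|\rho|\le|\beta|+3|D|\le(4+24|z|)|\beta|$. Treating $|z|\le1$ and $|z|\ge2$ separately, we obtain for all $x$ and $j$
\[
|\rho|\le26|z|\,|\beta|,\qquad z_j|\rho+2\Delta_j|\le60\,z_j(|z|-1)|\beta|.
\]
By~\eqref{eq:typ}, $\hE|z|\le(1+\alpha)\alpha/L$, and hence $|\hE[\rho]|\le27\alpha|\beta|/L$. Since $x_j-\mu=-2(z_j-q)$, we have the identity
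\[
\Gamma_j-4q\Delta_j=-2\Big((\beta-2\Delta_j)(\hE[z_j]-q)+\hE\big[z_j(\rho+2\Delta_j)\big]-q\,\hE[\rho]\Big).
\]
Using~\eqref{eq:typ} and $L\ge27$, we get
\[
|\Gamma_j-4q\Delta_j|\le2(9+60+1)\alpha q|\beta|=140\alpha q|\beta|.
\]
It follows that $\|\Gamma\|_\infty\le17q|\beta|$. As $\Lambda\ge4d/\alpha$, this gives $|\ip\one\Gamma|/\Lambda\le5\alpha q|\beta|\le\alpha|\beta|/L$. The bound on $\beta'$ now follows from~\eqref{eq:exact}.

For $v'$, note that $4q\|\Delta-v\|_\infty\le4q|\beta|/\Lambda\le\alpha q|\beta|$. So the last bracket in~\eqref{eq:exact} differs from $4qv$ by at most $(140+1+5)\alpha q|\beta|\le4q\cdot37\alpha|\beta|$ in each coordinate. We conclude using $4q/\Lambda=2^{-L}$.
\end{proof}

\begin{lemma}[One cycle]\label{lem:cycle}
Suppose that the cycle~\eqref{eq:cycle} starts in a regular state with $\beta=-r$, where $0<r\le1/2$, and that its batches are typical. Then it ends in a regular state with $\beta=-r'$, where $0<r'\le r/3$, and with $\|\Delta\|_\infty\le r'/2$.
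\end{lemma}
\begin{proof}
For $0\le t\le L+2$, let $(\beta_t,v_t)$ be the state after the long step and $t$ steps of size $1/2$. We show by induction on $t$ that
\begin{align}\label{eq:ind}
\beta_t=2^{L-t}r\kappa_t,\qquad\|v_t\|_\infty\le\big(0.037+0.039(1-2^{-t})\big)r,
\end{align}
where $\kappa_t$ is a product of $t+1$ numbers in $[1-0.03/L,\,1+0.03/L]$.

We first check that~\eqref{eq:ind} implies regularity. Since $0.03(L+5)/L\le0.036$, we have $\kappa_t\in[0.96,1.04]$. Hence $\beta_t\ge0.24r$ and $\|v_t\|_\infty\le0.076r\le\beta_t/3$. This gives $\|\Delta\|_\infty\le\beta_t/2$, so $D\ge0$ whenever $|z|\le1$.

For the base case, apply Lemma~\ref{lem:step} with $\eta=2^L$. It gives $|\beta_0-(2^L-1)r|\le0.028\cdot2^Lr/L$ and $\|v_0\|_\infty\le0.037r$. As $2^{-L}\le0.002/L$, this is~\eqref{eq:ind} for $t=0$. For the inductive step, apply the lemma with $\eta=1/2$. It multiplies $\beta_t$ by one half times a number within $0.028/L$ of $1$. It increases $\|v_t\|_\infty$ by at most $0.037\cdot2^{-t-1}\cdot1.04r\le0.039\cdot2^{-t-1}r$. This proves~\eqref{eq:ind}.

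The last step has $\eta=2$. It multiplies $\beta_{L+2}=r\kappa_{L+2}/4$ by a number within $0.06/L$ of $-1$. The relative deviations over the whole cycle sum to at most $0.03(L+5)/L$, so the new value is $-r'$ with $r'\in[0.24r,0.26r]$. This step increases $\|v\|_\infty$ by less than $0.001r$, so $\|v\|_\infty\le0.077r\le r'/3$. Therefore $\|\Delta\|_\infty\le r'/2$, and $D\ge-2r'>-1$ whenever $|z|\le1$.
\end{proof}

We apply Lemma~\ref{lem:cycle} $J$ times on the event of Lemma~\ref{lem:typ}. With probability at least $1-\delta/2$, the first phase ends with $\|\Delta\|_\infty\le3^{-J}/4\le1/(4d)$, and so
\begin{align}\label{eq:support}
w_1=\dots=w_N=w,\qquad\|w-\one_S\|_1\le\tfrac14.
\end{align}

\subsection{Second Step: Convergence}
We condition on a first phase that satisfies~\eqref{eq:support}, and count time from the reset. Let $\tau(x)=\sum_{j\in S}x_j$, and define $\phi(x)\in\{0,1\}^M$ by $\phi_l(x)=\ind(\tau(x)\ge l)$ for $|l|\le R$.

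\begin{lemma}\label{lem:approx}
There is $u^*\in\bR^M$ with $\|u^*\|_\infty\le1$ and $|\ip{u^*}{\phi(x)}|\le1$ for all $x$, such that $\zeta:=f-\ip{u^*}\phi$ satisfies $\E_x\zeta^2\le8e^{-R^2/(2K)}$ under the uniform distribution.
\end{lemma}
\begin{proof}
Write $f=G(\tau)$, where $G:\mathbb Z\to[-1,1]$ vanishes at the integers that $\tau$ does not attain. Let $u^*_{-R}=G(-R)$, and $u^*_l=G(l)-G(l-1)$ for $l>-R$. All values of $\tau$ are congruent modulo $2$, so $|u_l^*|\le1$. The sum $\ip{u^*}\phi$ telescopes to $G(\min\{\tau,R\})$ if $\tau\ge-R$, and it is $0$ otherwise. Hence $|\zeta|\le2\cdot\ind(|\tau|>R)$, and Hoeffding's inequality gives the claim.
\end{proof}

\begin{lemma}\label{lem:linear}
Assume~\eqref{eq:support} and~\eqref{eq:reset}, with any $0<\lambda\le1/M$, $T_2\ge M$, $A=8T_2$ and labels $y\in[-1,1]$. Define
\begin{align}\label{eq:lms}
u^0=0,\qquad u^{t+1}=u^t-\lambda\,\hE\big[(\ip{u^t}\phi-y)\phi\big].
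\end{align}
Then $\NN(x;\theta^t)=\ip{u^t}{\phi(x)}$ for all $x$ and $t\le T_2$. Likewise $\NN(x;\bar\theta)=\ip{\bar u}{\phi(x)}$, where $\bar u=\frac1{T_2}\sum_{t<T_2}u^t$.
\end{lemma}
\begin{proof}
Let $V_t=\|u^t-u^*\|_2^2$, $s_t=\ip{u^t-u^*}\phi$ and $\zeta'=y-\ip{u^*}\phi$. Jensen's inequality and $\|\phi\|_2^2\le M\le1/\lambda$ give
\begin{align}\label{eq:pot}
V_{t+1}\le V_t-2\lambda\hE[s_t(s_t-\zeta')]+\lambda^2M\,\hE[(s_t-\zeta')^2]\le V_t-\lambda\hE[s_t^2]+\lambda\hE[\zeta'^2].
\end{align}
Since $V_0\le M$ and $|\zeta'|\le2$, we have $V_t\le5T_2$. Thus $\|u^t\|_\infty\le1+\sqrt{5T_2}<A/2$ for all $t\le T_2$.

Now consider biases $b_{l,\pm}=\frac12-l\pm\frac{u_l}{2A}$, with $\|u\|_\infty<A/2$. By~\eqref{eq:support}, the pre-activation of unit $(l,\pm)$ differs from $\tau(x)-l+\frac12$ by less than $\frac12$. So the unit is active exactly when $\phi_l(x)=1$. The terms $\ip wx$ cancel within each pair, and the network computes $\ip u{\phi(x)}$. An SGD step changes $b_{l,\pm}$ by $\mp\frac\lambda{2A}\hE[(\ip u\phi-y)\phi_l]$, which is the update~\eqref{eq:lms}. The first claim follows by induction. The second holds because the biases are affine in $u$ and $\|\bar u\|_\infty<A/2$.
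\end{proof}

We can now finish the proof. Here $y=f(x)$, so $\zeta'=\zeta$, and $\E_x\zeta^2\le\epsilon\delta/(100H)$ by the choice of $R$. Let $Z$ be the sum of $\hE[\zeta^2]$ over the $T_2$ batches. As $T_2\le25M^2H/\epsilon$, we have $\E Z\le\delta M^2/4$. So $Z\le M^2$ with probability at least $1-\delta/4$. On this event, summing~\eqref{eq:pot} with $\lambda=1/M$ gives
\[
\max_{t\le T_2}V_t\le2M,\qquad\sum_{t<T_2}\hE[s_t^2]\le2M^2.
\]
It remains to pass from batch averages to expectations. Let $Y_t=\hE[s_t^2]\,\ind(V_t\le2M)/(2M^2)$, which lies in $[0,1]$ because $s_t^2\le MV_t$. Let $\bar Y_t$ be its conditional expectation given the earlier batches. Since $e^{-s}\le1-s/2$ on $[0,1]$, the conditional expectation of $e^{\bar Y_t/2-Y_t}$ is at most $1$. Hence $\E\exp\big(\sum_t(\bar Y_t/2-Y_t)\big)\le1$. By Markov's inequality, $\sum_t\bar Y_t\le2\sum_tY_t+2H$ with probability at least $1-\delta/8$.

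On the intersection of the two events, $\sum_t\bar Y_t\le2+2H\le3H$. By convexity,
\[
\E_x\ip{\bar u-u^*}{\phi(x)}^2\le\frac1{T_2}\sum_{t<T_2}\E_x[s_t^2]\le\frac{6M^2H}{T_2}\le\frac\epsilon4.
\]
Finally, $\NN(\cdot\,;\bar\theta)-f=\ip{\bar u-u^*}\phi-\zeta$ and $\E_x\zeta^2\le\epsilon/4$, so the square error is at most $\epsilon$. The total failure probability is at most $\delta/2+\delta/4+\delta/8\le\delta$.\qed

\section{Proof of Theorem~\ref{thm:round}}\label{app:round}

\subsection{First Step: Recovering the Support}
Let $\mu=1-\frac1{4K}$ and $\sigma^2=1-\mu^2\ge\frac1{4K}$. Take $B_1=\lceil600K\nu^{-2}\ln(8d/\epsilon)\rceil$. Initialize $w_i=0$, $b_i=1$, $a_i=1/N$ and $a_0=\hE[y]-1$, so that the network is the constant $\hE[y]$. The gradient in $w_i$ is then proportional to an empirical covariance, as with the covariance loss of~\cite{CM23}. Let $\xi_j=x_j-\mu$. One step with $\gamma_0=N/(\nu\sigma^2)$ and $\psi_0=0$ gives
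\[
w_{ij}=\frac{\hE[y\xi_j]-\hE[y]\,\hE[\xi_j]}{\nu\sigma^2}.
\]
We have $\E\xi_j=0$. The ratio $\E[y\xi_j]/(\nu\sigma^2)$ equals $\mu^{|S|-1}\in[3/4,1]$ for $j\in S$, and $0$ for $j\notin S$. The variables $\xi_j$ and $y\xi_j$ have variance at most $\sigma^2$ and lie within $4$ of their means. By Bernstein's inequality, each of the $2d$ batch averages deviates from its mean by $s=\nu\sigma^2/8$ or more with probability at most
\[
2\exp\Big(-\frac{B_1s^2}{2\sigma^2+8s/3}\Big)\le2\exp\Big(-\frac{B_1\nu^2\sigma^2}{150}\Big)\le\frac\epsilon{4d}.
\]
So with probability at least $1-\epsilon/2$, every $w_{ij}$ is at distance less than $1/4$ from the ratio above. Rounding then gives $w_i=\one_S$ for all $i$.

\subsection{Second Step: Convergence}
We condition on this event. We use~\eqref{eq:reset} with $B_2=1$, $N=2M$, $A=8T_2$ and
\[
R=\big\lceil\sqrt{2K\ln(256/\epsilon)}\big\rceil,\qquad M=2R+1,\qquad\lambda=\frac{\epsilon\nu^2}{16M},\qquad T_2=\Big\lceil\frac{16M}{\lambda\epsilon}\Big\rceil.
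\]
Lemma~\ref{lem:linear} applies, and Lemma~\ref{lem:approx} gives $\E_x\zeta^2\le\epsilon/32$. This time let $V_t=\|u^t-\nu u^*\|_2^2$ and $s_t=\ip{u^t-\nu u^*}\phi$. Given $u^t$ and the fresh input $x$, the residual $\ip{u^t}\phi-y$ has mean $s_t-\nu\zeta$ and variance at most $1$. Therefore
\begin{align*}
\E V_{t+1}&\le\E V_t-2\lambda\E[s_t(s_t-\nu\zeta)]+\lambda^2M\big(\E(s_t-\nu\zeta)^2+1\big)\\
&\le\E V_t-\lambda\E s_t^2+\lambda\nu^2\E\zeta^2+\lambda^2M.
\end{align*}
Summing over $t$ and using $V_0\le\nu^2M$, we get
\[
\frac1{T_2}\sum_{t<T_2}\E s_t^2\le\frac{\nu^2M}{\lambda T_2}+\frac{\nu^2\epsilon}{32}+\lambda M\le\frac{5\nu^2\epsilon}{32}.
\]
By convexity, $\E(\NN(x;\bar\theta)-\nu\chi_S(x))^2\le2\big(\frac5{32}+\frac1{32}\big)\nu^2\epsilon\le\nu^2\epsilon/2$. This square is at least $\nu^2$ at every misclassified input, so the conditional expected classification error is at most $\epsilon/2$. Adding the failure probability of the first phase gives $\epsilon$. The number of samples is $B_1+T_2$, which is as claimed.\qed

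\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{lemma}\label{lem:entropy}
Let $1\le k\le d-1$, and for each $k$-subset $S$ let $h_S:\{\pm1\}^d\to\{\pm1\}$. Suppose that for any $S_1,\dots,S_{d-1}$ the map $x\mapsto(h_{S_i}(x))_{i<d}$ takes at most $P$ values. Then, for uniform $S$ and $x$,
\[
\E[h_S(x)\chi_S(x)]\le\sqrt{\frac{2\ln P}{d-1}}.
\]
\end{lemma}
\begin{proof}
Over $\mathbb F_2$, every vector of weight two is the sum of two vectors of weight $k$. So the vectors of weight $k$ span a space of dimension at least $d-1$. Choose $k$-subsets $S_1,\dots,S_{d-1}$ with linearly independent indicator vectors. The signs $Y_i=\chi_{S_i}(x)$ are then independent and uniform. Let $Z_i=h_{S_i}(x)$ and $c_i=\E[Y_iZ_i]$. With entropy $\mathsf H$ and mutual information $\mathsf I$ in nats,
\[
\ln P\ge\mathsf I(Y;Z)\ge\sum_i\mathsf I(Y_i;Z_i)\ge\sum_i\big(\ln2-\mathsf H(Y_iZ_i)\big)\ge\frac12\sum_ic_i^2.
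\]
The second inequality uses the independence of the $Y_i$, and the last is Pinsker's inequality. The same bound holds after applying a permutation of $[d]$ to all the $S_i$. A uniformly random permutation makes each $S_i$ uniform, and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

By assumption, the sign of the output has expected correlation at least $1-2\epsilon$ with $\chi_S$. It therefore suffices to apply Lemma~\ref{lem:entropy} with $P=(d^2N)^{n+N}$ for part i), and with $P=(d+1)^n$ for part ii).

\paragraph{Part i).}
Fix $X$, $\theta^0$ and the seed. Let $h_S$ be the sign of the network produced for the target $\chi_S$. For every $S$, each pre-activation of this network is an affine function of the point $(Xx,W^0x)\in\bR^{n+N}$, and this point does not depend on $S$.

By the standard count of cells in a hyperplane arrangement, $Q$ affine functions on $\bR^m$ produce at most $\sum_{i\le m}\binom Qi\le(Q+1)^m$ patterns of positive and non-positive values. Any $d-1$ of our networks have $(d-1)N$ hidden units in total, and hence at most $(dN)^{n+N}$ joint activation patterns. Given the pattern, the $d-1$ outputs are affine functions, so their signs take at most $d^{\,n+N}$ values. Thus Lemma~\ref{lem:entropy} applies with $P=(d^2N)^{n+N}$. We then average over $X$, $\theta^0$ and the seed.

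\paragraph{Part ii).}
Fix $S$ and all randomness except $W^0$. Let $x\ne x'$ be points of the cube with $Xx=Xx'$, and let $U$ be the reflection in the hyperplane orthogonal to $x-x'$. Then $XU=X$. Also $Ux=x'$, since $\|x\|_2=\|x'\|_2$.

Compare the runs started at $W^0$ and at $W^0U$. By induction on $t$, they have the same $c^t,C^t,a^t,b^t$, and their first layers are $W^t$ and $W^tU$. Indeed, $c^tW^0U+C^tX=W^tU$ and $W^tUX^\top=W^tX^\top$. So the output of the second run at $x$ equals the output of the first run at $x'$. The two runs have the same law. Hence the predicted sign at $x$, averaged over $W^0$, is a $[-1,1]$-valued function of $Xx$.

Correlation with $\chi_S$ is linear in this function. It is therefore at most the correlation of some $\{\pm1\}$-valued function $h_S$ of $Xx$. Each coordinate of $Xx$ takes at most $d+1$ values, so Lemma~\ref{lem:entropy} applies with $P=(d+1)^n$. Averaging over the remaining randomness finishes the proof.\qed

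\section{Proof of Corollary~\ref{cor:cost}}\label{app:cor}

\begin{proof}[Proof of Lemma~\ref{lem:standard}]
The width bound is trivial for $k=1$. Let $k\ge2$, and fix $S$ and a network. Let $\varphi$ be the sign of one pre-activation. It is monotone in each coordinate, so flipping bit $j$ of a uniform $x$ changes it with probability $|\E[\varphi(x)x_j]|$. By Bessel's inequality and Cauchy--Schwarz, the average of this probability over $j\in S$ is at most $1/\sqrt k$.

Draw $x$ and distinct $i,j\in S$ uniformly at random. Consider the path $x,x^{i},x^{ij},x^{j}$, where superscripts denote flipped bits. It has three edges, so with probability at least $1-3N/\sqrt k$ its four points share an activation pattern. In that case $\NN(x)+\NN(x^{ij})=\NN(x^i)+\NN(x^j)$. The target has one sign at $x,x^{ij}$ and the other at $x^i,x^j$, so one of the four points is misclassified. Each point is uniform, and taking expectations over $S$ and the network gives $4\epsilon\ge1-3N/\sqrt k$.

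For the sample bound, distinct parities disagree on half of the cube. So a network with classification error below $1/4$ determines $S$. By Markov's inequality this happens with probability at least $1-4\epsilon$. By Fano's inequality, the data carry at least $(1-4\epsilon)\log_2\binom dk-1$ bits of information about $S$. The inputs carry none. Each label carries at most the capacity of the binary symmetric channel, which is $1-h_2(\frac{1-\nu}2)\le\nu^2$ bits, where $h_2$ is the binary entropy.
\end{proof}

The upper bound in the corollary is Theorem~\ref{thm:main} with $K=k$, $B_2=1$ and $\epsilon=\delta=1/20$.

For the lower bound, the cost is at least $dNn$. We have $\log_2\binom dk\ge\max\{k,2\}$. So Lemma~\ref{lem:standard}, with $\nu=1$ and $\epsilon=1/10$, gives $n\ge k/10$ and $N\ge\sqrt k/5$. Hence $\min\{n,N\}\ge\sqrt k/10$. If $N\le d$, then Theorem~\ref{thm:lower}\,i) gives $n+N\ge0.32(d-1)/(3\ln d)$. In all cases, therefore, $\max\{n,N\}=\Omega(d/\log d)$. Multiplying the two bounds gives $dNn=\Omega(d^2\sqrt k/\log d)$.\qed

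\end{document}
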